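# Sharp Bounds on the Price of Total Anarchy in Hotelling Games and on Parallel Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Hajiaghayi, Ligett, and Roth proved that a regret-minimizing seller in a $k$-player Hotelling game earns at least a $1/(2k-2)$ share of the market, whatever the other sellers do. We determine the exact guarantee for a group of any size: $g$ regret minimizers together earn at least $g/H(k,g)$, where

$$H(k,g)=\min\Big\{k-1+\sqrt{(k-1)^2-(g-1)(g-2)},\ \ k+\sqrt{k^2-g^2}\Big\}.$$

This is tight for all $k$ and $g$. Their theorem is the case $g=1$, and for every $g\ge3$ our bound is strictly stronger than the sum of the individual guarantees. We also sharpen their $\Omega(\sqrt n)$ bound for makespan on $n$ identical links. With arbitrary job weights, we determine the price of total anarchy to within an additive $1/(8(n-1))$, and exactly for infinitely many $n$. If the links have different speeds, the price is unbounded already on three links, but it is $\sqrt n+O(1)$ when players minimize internal regret.

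## 1 Introduction

Agents who compete repeatedly need not settle into an equilibrium. They can, however, learn to do as well as any fixed action would have done. Blum, Hajiaghayi, Ligett, and Roth [1] introduced the *price of total anarchy* to measure how much a system can lose when nothing more than this is assumed. In several classes of games they found that it equals the Nash price of anarchy, in some cases even when Byzantine players are present.

Their theorem for Hotelling games protects each regret minimizer separately, giving her about half of her fair share. It says little about where the other half of the market goes. For example, it allows a single Byzantine seller to take half of all sales from a million regret minimizers. Can that happen? More generally, how much of the market is a group of learners sure to keep?

Their analysis of parallel links also leaves a gap. The price of total anarchy for makespan is $3/2$ on two identical links. For $n$ links they prove only an $\Omega(\sqrt n)$ lower bound, and they do not treat makespan on links of different speeds.

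In this paper, we answer the Hotelling question exactly. For identical links we close the gap up to a vanishing additive term, and we show that different speeds separate ordinary regret from internal regret.

### 1.1 Related work: Price of anarchy

Koutsoupias and Papadimitriou [10] introduced the price of anarchy in the parallel link game. For mixed Nash equilibria it is $\Theta(\log n/\log\log n)$ on identical links and $\Theta(\log n/\log\log\log n)$ with arbitrary speeds [2]. The expression $(1+\sqrt{4n-3})/2$, which appears below, also occurs in work of Feldmann et al. [5]. There it bounds a different quantity, the largest expected cost of one player in a Nash equilibrium.

In Hotelling games, the observation that an equilibrium seller earns at least half as much as any rival is classical; see Eaton and Lipsey [3]. Nash equilibria with finitely many locations and many sellers are studied in [13, 7].

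### 1.2 Related work: Regret minimization and correlated equilibria

Roughgarden's smoothness framework [14], refined by Nadav and Roughgarden [12], explains why many Nash bounds extend to regret minimizers. It covers the tight bounds of [1] for valid games and linear congestion games. In the settings we study, regret minimizers can do strictly worse than any Nash equilibrium, so the answer cannot come from extending a tight Nash bound.

Kleinberg, Piliouras, and Tardos [9] show that multiplicative weights balances load exponentially better than the worst correlated equilibrium. For $n$ unit jobs on $n$ identical links, that equilibrium is known to have makespan of order $\sqrt n$, and we do not claim this order of growth as new.

Several of our starting points are borrowed. Copying a seller's location from an independent time step comes from [1], as does the idea of crowding one link while the other jobs stay alone. Comparing a fixed action with the distribution of the highest competing value is familiar from the study of auctions [4]. Averaging a job's deviations over the links goes back to [10], and deviating to one's action in an optimal solution is the standard step in smoothness proofs.

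### 1.3 Our results

In Section 3 we prove the guarantee $g/H(k,g)$ for Hotelling games. It holds when the other $k-g$ sellers are Byzantine, and it is tight even when they also minimize regret. The new ingredient is to track both the first and the second choice of each customer, and to weight the copying deviations unequally. As a consequence, if a fraction $p$ of the sellers minimize regret, they keep at least

$$\frac{p}{1+\sqrt{1-p^2}}$$

of the market, where [1] gives about $p/2$. A lone Byzantine seller earns at most $2/(1+\sqrt{2k-1})$. For groups of size $3\le g<k$, the price of total anarchy is strictly larger than the price of anarchy.

In Section 4 we turn to makespan. On identical links we give an explicit formula, of size $\sqrt n+\frac12+o(1)$, that is within $1/(8(n-1))$ of the price of total anarchy. We also give a nearly tight bound in the presence of Byzantine jobs. With arbitrary speeds, we show that the price is unbounded for each $n\ge3$, while under internal regret it lies between $\sqrt n$ and $\sqrt n+\frac92$.

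Section 5 discusses algorithms.

## 2 Preliminaries

We consider finite games with $k$ players. An action profile is $A=(a_1,\dots,a_k)$, and $\alpha_i(A)$ is the payoff or cost of player $i$. We write $A\oplus a_i'$ for the profile in which player $i$ switches to $a_i'$.

**Definition 2.1.** *In a maximization game, player $i$ has* no regret *under a distribution $D$ on profiles if*
$$E_D[\alpha_i(A)]\ge E_D[\alpha_i(A\oplus a_i')]\quad\text{for every action }a_i'.$$
*She has* no internal regret *if this holds conditionally on each value of $a_i$ that has positive probability. In a minimization game the inequalities are reversed.*

These conditions describe the long run of repeated play. Let $D^T$ be the distribution of the profile played at a uniformly random time among the first $T$. If a player's average regret is at most $o(1)$, she has no regret under any limit point of $D^T$. Conversely, every $D$ is the limit of $D^T$ for some deterministic sequence of plays, and a player with no regret under $D$ has average regret at most $o(1)$ along that sequence. The same holds for internal regret. The set of distributions is compact and our objectives are continuous on it, so we may work with $D$ directly.

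**Definition 2.2.** *Let $\gamma(D)$ be a social objective with optimal value $\mathbf{OPT}$. The* price of total anarchy *of a class of maximization games is the supremum of $\mathbf{OPT}/\gamma(D)$ over games in the class and distributions under which no player has regret. For minimization games the ratio is inverted.*

The price of anarchy is the same supremum restricted to mixed Nash equilibria. A *Byzantine* player is one on whom no condition is imposed.

## 3 Hotelling games

### 3.1 Definition and price of anarchy

We use the Hotelling game of [1, Section 3.1]. Each of $k\ge2$ sellers chooses a vertex of a finite graph. Each tourist follows a random path and buys from the first seller he meets, with ties split equally. Every tourist buys, and we scale total sales to $1$.

Draw a random tourist and his path. We record them by an integer-valued function $v$ on the vertices, with larger values preferred. We allow ties in $v$, so tourists who buy from the nearest seller are also covered. The function $v$ is independent of $A\sim D$. Give seller $j$ the *score*
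$$Z_j=v(a_j)+U_j,$$
where the $U_j$ are independent and uniform on $(0,1)$. Her expected payoff $x_j$ is then the probability that her score is the highest.

Let $\gamma_g(D)$ be the sum of the $g$ smallest $x_j$. Its optimum is $g/k$, attained when all sellers choose the same vertex. For $g=1$ this is the smallest time-averaged payoff, which is the quantity bounded in the proof of [1, Theorem 3.2]. Throughout this section, $b=k-g$.

**Proposition 3.1.** *The price of anarchy for $\gamma_g$ is at most $(2k-g)/k$.*

*Proof.* In a mixed Nash equilibrium, let seller $i$ switch to an independent copy of the strategy of seller $j\ne i$. One of these two then wins with probability at least $x_j$, and by symmetry they win equally often. Hence $x_j\le2x_i$. It follows that $1\le\gamma_g+2b\gamma_g/g$, so $\gamma_g\ge g/(2k-g)$. □

### 3.2 Price of total anarchy

**Theorem 3.2.** *Let $G$ be a set of $g\ge1$ sellers who have no regret. However the other sellers play,*
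$$\sum_{i\in G}x_i\ \ge\ \frac{g}{H(k,g)}.$$

We have $H(k,1)=H(k,2)=2k-2$, while $H(k,g)<2k-2$ for $g\ge3$. Thus Theorem 3.2 contains [1, Theorem 3.5] and improves on it for every group of three or more.

For finite measures on the real line, define
$$\langle\mu,\nu\rangle=(\mu\times\nu)\{(z,z'):z>z'\}.$$
This is bilinear and monotone in each argument. If $\mu$ has no atoms and has total mass $|\mu|$, then $\langle\mu,\mu\rangle=|\mu|^2/2$ by symmetry.

Conditionally on $v$, let $\mu_j$ be the law of $Z_j$, and let $\nu_i$ be the law of $\max_{h\ne i}Z_h$. In the next two proofs, expectations are over $v$.

**Lemma 3.3.** *If seller $i$ has no regret, then $x_i\ge E\langle\mu_j,\nu_i\rangle$ for every $j$, including $j=i$.*

*Proof.* For each vertex $c$ we have $x_i\ge\Pr[v(c)+U>\max_{h\ne i}Z_h]$, where $U$ is a fresh uniform variable. Average over $c$, drawn independently from the marginal distribution of $a_j$. Given $v$, the two quantities being compared are independent, with laws $\mu_j$ and $\nu_i$. □

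*Proof of Theorem 3.2.* Call the seller with the highest score the *leader*. Conditionally on $v$, define three measures by

$$\begin{aligned}
P(I)&=\Pr[\text{the leader is outside }G\text{ and the highest score is in }I],\\
Q(I)&=\Pr[\text{the leader is in }G\text{ and the highest score is in }I],\\
R(I)&=\Pr[\text{the leader is in }G\text{ and the second highest score is in }I].
\end{aligned}$$

None of them has atoms. Put $X_v=|Q|=|R|$, so that $|P|=1-X_v$. Let $x$ be the average payoff in $G$, so that $E[X_v]=gx$.

Removing a seller changes the highest score only if she is the leader. Therefore
$$\nu:=\sum_{i\in G}\nu_i=gP+(g-1)Q+R.$$
Summing Lemma 3.3 over $i\in G$ gives
$$gx\ge E\langle\mu_j,\nu\rangle\qquad\text{for every }j.\tag{1}$$

We first sum (1) over $j\notin G$. Since $\sum_{j\notin G}\mu_j\ge P$ and $\nu\ge gP$, Jensen's inequality gives
$$bgx\ge\frac g2\,E[(1-X_v)^2]\ge\frac g2(1-gx)^2.$$
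This rearranges to
$$1-2kx+g^2x^2\le0.\tag{2}$$

Next suppose $g\ge2$. Sum (1) with weight $g$ on each $j\notin G$ and weight $1$ on each $j\in G$. We have
$$g\sum_{j\notin G}\mu_j+\sum_{j\in G}\mu_j\ \ge\ gP+Q+R=:F.$$
Indeed, when the leader is outside $G$, her score is counted with weight $g$. Otherwise, each of the top two scores is counted with weight at least $1$.

Now $\nu=F+(g-2)Q$, $F\ge Q$, and $|F|=g-(g-2)X_v$. Using Jensen's inequality again,

$$\begin{aligned}
(gb+g)\,gx&\ge E\big[\langle F,F\rangle+(g-2)\langle Q,Q\rangle\big]\\
&\ge\frac{g^2}2\big(1-(g-2)x\big)^2+\frac{g^2}2(g-2)x^2 .
\end{aligned}$$

This rearranges to
$$1-2(k-1)x+(g-1)(g-2)x^2\le0.\tag{3}$$

If $g=1$, then $\sum_{j\notin G}\mu_j\ge P+R=\nu$ and $|\nu|=1$. Summing (1) over $j\notin G$ gives $(k-1)x\ge1/2$, which is (3) in this case too.

By (2), $x>0$. Dividing (2) and (3) by $x^2$ shows that $h=1/x$ satisfies
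$$h^2-2kh+g^2\le0,\qquad h^2-2(k-1)h+(g-1)(g-2)\le0.\tag{4}$$
So $h$ is at most the larger root of each quadratic, that is, $h\le H(k,g)$. □

### 3.3 The bound is tight

**Theorem 3.4.** *For all $k\ge2$ and $1\le g\le k$, the price of total anarchy for $\gamma_g$ is exactly $H(k,g)/k$.*

*Proof.* Theorem 3.2 gives the upper bound. If $g=k$ or $k=2$, then $H(k,g)=k$ and the lower bound is trivial. The case $g=1$ follows from $g=2$, since $\gamma_1\le\gamma_2/2$ and $H(k,1)=H(k,2)$. So assume $2\le g\le k-1$. Fix a set $G$ of $g$ sellers, and let $B$ be its complement.

*Parameters.* We have $(k-1)^2-(g-1)(g-2)\ge3k-5\ge4$ and $k^2-g^2\ge1$, so $H(k,g)\ge k+1$. Since $b<k-1$, we can choose $x$ arbitrarily close to $1/H(k,g)$ with
$$k+\frac b{k-1}<\frac1x<H(k,g).$$
Then $h=1/x$ satisfies (4) strictly, so (2) and (3) hold strictly. Put
$$\beta=1-gx,\qquad y=\frac\beta b,\qquad\theta=\min\Big\{1,\frac{(g-2)x}{2\beta}\Big\}.$$
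These satisfy $0<\beta<1$ and
$$x<y\Big(1-\frac1k\Big),\qquad\theta\beta\le\frac{(g-2)x}2,\qquad\frac{\beta^2}2+x\beta(1-\theta)<bx.\tag{5}$$
The first inequality restates the lower bound on $1/x$. The last is the strict form of (2) when $\theta=1$, and the strict form of (3) otherwise.

*The game.* Define a random vector $Y\in\mathbb R^k$ as follows.

- With probability $\beta$, choose a leader uniformly from $B$. Her coordinate is uniform on $(1,2)$.
- With probability $gx$, choose a leader and a distinct runner-up uniformly from $G$. The leader's coordinate is uniform on $(3,4)$. The runner-up's is uniform on $(2,3)$ with probability $\theta$, and uniform on $(0,1)$ otherwise.
- In either case, the remaining coordinates are independent and uniform on $(-1,0)$.

Take the complete graph on the vertices $(u,j)$, for $1\le u\le N$ and $1\le j\le k$. Each tourist draws independent copies $Y^1,\dots,Y^N$ of $Y$ and visits the vertices in decreasing order of $Y^u_j$. Under $D$, a block $u$ is chosen uniformly and each seller $j$ stands at $(u,j)$. Each member of $G$ earns $x$, and each member of $B$ earns $y$. Thus $\gamma_g(D)=gx$, and it remains to show that no seller has regret.

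*Deviations.* Let seller $i$ always play $(u,j)$. Conditionally on the others being in a block other than $u$, she earns
$$\pi_{ij}=\Pr\big[Y'_j>\max_{h\ne i}Y_h\big],$$
where $Y'$ is an independent copy of $Y$.

Suppose $i\in G$. The value she must beat belongs to a leader from $B$ with probability $\beta$, to a leader from $G$ with probability $(g-1)x$, and to a runner-up with probability $x$. By (5),

$$\begin{aligned}
j\in B:\quad\pi_{ij}&=y\Big(\frac\beta2+x(1-\theta)\Big)<x,\\
j\in G:\quad\pi_{ij}&=x\Big(\beta+\frac{(g-1)x}2+x\Big)+x\Big(\theta\beta+\frac x2\Big)
=x\Big(1+\theta\beta-\frac{(g-2)x}2\Big)\le x.
\end{aligned}$$

Suppose $i\in B$. The value she must beat belongs to a leader from $B$ with probability $\beta-y$, and to a leader from $G$ with probability $gx$. With probability $y$ it is the largest of $k-1$ uniform values on $(-1,0)$. Using $\beta<1$, $k\ge2$, and (5),

$$\begin{aligned}
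j\in B:\quad\pi_{ij}&=y\Big(\frac\beta2+\frac y2+\frac{1-y}k\Big)<y,\\
j\in G:\quad\pi_{ij}&=x\Big(\beta+\frac{gx}2\Big)+x\big(\theta(\beta-y)+y\big)+(1-2x)\frac yk\\
&\le xy+(1-x)\Big(x+\frac yk\Big)<y.
\end{aligned}$$

The numbers $\pi_{ij}$ do not depend on $N$, and block $u$ contributes at most $1/N$ to the payoff of the deviation. So for large $N$, the deviation is unprofitable in the three strict cases.

Finally, let $i,j\in G$, and condition on the others being in block $u$. If $j=i$, seller $i$ earns $x$. Otherwise she shares a vertex with $j$. That vertex makes a sale only when $i$ or $j$ is the leader of $Y^u$, so she earns at most $2x/2=x$. This deviation is unprofitable too. □

**Corollary 3.5.** *For $3\le g<k$, the price of total anarchy for $\gamma_g$ is strictly larger than the price of anarchy.*

*Proof.* We have $k^2-g^2>b^2$ and
$$(k-1)^2-(g-1)(g-2)-(b+1)^2=(g-2)(2b+1)>0.$$
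Hence $H(k,g)>k+b=2k-g$. Now apply Proposition 3.1 and Theorem 3.4. □

## 4 Parallel link congestion games

There are $n\ge2$ links with speeds $s_j>0$. Player $i$ has a job of weight $w_i>0$ and chooses a link $a_i$. The latency $\ell_j$ is the total weight on link $j$ divided by $s_j$, and player $i$ pays $\ell_{a_i}$. The social cost is $E[M]$, where $M=\max_j\ell_j$ is the makespan. We write $W=\sum_iw_i$.

### 4.1 Identical links

Suppose all speeds are $1$. Let $r$ be the positive integer with $r(r-1)<n-1\le r(r+1)$, and define
$$K(n)=\frac{r+1}2+\frac{n-1}{2r}.$$
Then $r<K(n)\le r+1\le n$ and $K(n)\ge\frac12+\sqrt{n-1}\ge\sqrt n$.

**Theorem 4.1.** *On $n$ identical links with arbitrary job weights, the price of total anarchy is at least $K(n)$ and at most*
$$\min\Big\{K(n)+\frac1{8(n-1)},\ \frac{1+\sqrt{4n-3}}2\Big\}.$$
*In particular, it is exactly $r+1$ when $n=r^2+r+1$. The lower bound holds even if no player has internal regret.*

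For example, the price is $2$ on three links, $3$ on seven, and $4$ on thirteen. The additive term cannot be removed, and its constant $1/8$ is best possible.

**Theorem 4.2.** *If $n=r^2+1$ with $r$ even, the price of total anarchy is at least $K(n)+\frac1{8n}$.*

Both theorems are proved in the appendix. The upper bounds rest on the following lemma. Scale the weights so that $\mathbf{OPT}=1$. Then $w_i\le1$, $W\le n$, and $1\le M\le n$. Let $S$ be the set of jobs on the first link of maximum load.

**Lemma 4.3.** *If player $i$ has no regret, then*
$$E\Big[\mathbf 1_{i\in S}\,\frac{M-w_i}{n-w_i}\Big]\le\frac1n.$$

*Proof.* Averaging her $n$ fixed deviations gives $E[\ell_{a_i}-w_i]\le(W-w_i)/n\le(n-w_i)/n$. Also, $\ell_{a_i}-w_i\ge\mathbf 1_{i\in S}(M-w_i)$ in every profile. □

The lemma makes no assumption about the other players, so it also applies when some of them are Byzantine.

**Theorem 4.4.** *Suppose the Byzantine jobs have total weight $b\cdot\mathbf{OPT}$, where $\mathbf{OPT}$ is the optimum for all jobs, and the other players have no regret. Then*
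$$\frac{E[M]}{\mathbf{OPT}}\le\frac{b+1}2+\sqrt\Delta,\qquad\text{where }\Delta=\frac{(b-1)^2}4+\frac{(n-b)(n-1)}n.$$
*For each integer $0\le b<n$, the ratio $\frac{b+1}2+\sqrt{\Delta-\frac14}$ is attained.*

*Proof.* Since $w_i\le1$ and $M\le n$, we have $\frac{M-w_i}{n-w_i}\ge\frac{M-1}{n-1}\ge0$. Multiply Lemma 4.3 by $w_i$ and sum over the players who are not Byzantine. Their total weight is at most $n-b$, and their weight in $S$ is at least $M-b$. Therefore
$$E[(M-b)(M-1)]\le\frac{(n-b)(n-1)}n.\tag{6}$$
Equivalently, $E[(M-\frac{b+1}2)^2]\le\Delta$. Jensen's inequality gives the upper bound.

For the lower bound, take $n$ unit jobs, of which $b$ are Byzantine. Draw an integer $M$ between $\max\{b,1\}$ and $n$. Put the Byzantine jobs and $M-b$ uniformly chosen other jobs on one link, give each remaining job its own link, and permute the links uniformly. A non-Byzantine job meets $E[(M-b)(M-1)]/(n-b)$ other jobs on average, and would meet $(n-1)/n$ on any fixed link. So it has no regret exactly when (6) holds.

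The number $z=\frac{b+1}2+\sqrt{\Delta-\frac14}$ satisfies $0<(z-b)(z-1)<(n-b)(n-1)$, so it lies between $\max\{b,1\}$ and $n$. Round it at random to an adjacent integer $M$ with mean $z$. The variance is at most $1/4$, so (6) holds. □

### 4.2 Links with different speeds

With arbitrary speeds, Nash equilibria remain within a factor $O(\log n/\log\log\log n)$ of the optimum [2]. For regret minimizers, no bound in terms of $n$ is possible.

**Theorem 4.5.** *With $n\ge3$ links of arbitrary speeds and $k\ge3$ players, the price of total anarchy is at least $(k-1)/4$.*

*Proof.* Let $m=k-1$. Links $1$ and $2$ have speed $1$, and the others have speed $1/m^2$. There is one large job of weight $1$, and there are $m$ small jobs of weight $1/(4m)$, so $\mathbf{OPT}=1$. Put the large job on a uniformly random fast link and a uniformly random small job on link $3$. Put the remaining jobs on the other fast link. The makespan is always at least $m/4$.

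The large job pays $1$, the least it can. A small job pays at most $\frac14+\frac1m\cdot\frac m4=\frac12$ on average. On a fixed fast link it would meet the large job half the time, and on a slow link it would pay at least $m/4\ge\frac12$. So no player has regret. □

The small jobs in this example do have internal regret, since they would gain by redirecting only their visits to link $3$. Excluding such behavior restores the bound for identical links, up to an additive constant.

**Theorem 4.6.** *On $n$ links with arbitrary speeds and weights, if no player has internal regret, then $E[M]\le(\sqrt n+\frac92)\,\mathbf{OPT}$.*

The proof is in the appendix. By Theorem 4.1, the worst ratio is at least $\sqrt n$. With two actions the two notions of regret coincide, so Theorem 4.6 also shows that three links are needed in Theorem 4.5.

## 5 Algorithmic efficiency

The actions in our games are vertices or links, so they can be listed explicitly. Players can therefore obtain vanishing regret efficiently with weighted majority [11], and vanishing internal regret with the procedures of [6, 8]. Our upper bounds apply to any such algorithms. As in [1], the lower bounds concern arbitrary sequences of play with low regret, and particular algorithms may do better [9].

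## 6 Conclusions

We have determined the exact market share guaranteed to any group of regret minimizers in a Hotelling game. For makespan, we have determined the price of total anarchy up to $1/(8(n-1))$ on identical links, and up to an additive constant for arbitrary speeds under internal regret.

Two questions remain. Our Hotelling proof uses the fact that customers rank locations, and we do not claim it for the larger axiomatic class of [1, Section 3.3]. Also, the exact makespan value for general $n$ is open. Theorem 4.2 shows that it is not always $K(n)$.

## A Proofs

*Proof of Theorem 4.1.* For the lower bound, use the construction of Theorem 4.4 with $b=0$, and let $M\in\{r,r+1\}$ have mean $K(n)$. Both values satisfy $M(M-1)=2rM-r(r+1)$. Hence $E[M(M-1)]=n-1$, and (6) holds with equality. By the symmetry among links, a job conditioned on its own link meets $c=(n-1)/n$ other jobs on average. Each other link then holds $(n-1-c)/(n-1)=c$ jobs on average. So no player has internal regret.

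The upper bound $(1+\sqrt{4n-3})/2$ is Theorem 4.4 with $b=0$. When $n=r^2+r+1$, both it and $K(n)$ equal $r+1$.

For the other upper bound, scale so that $\mathbf{OPT}=1$ and define
$$\phi_M(w)=\frac{w(M-w)}{n-w}=w-(n-M)\frac w{n-w}.$$
Multiplying Lemma 4.3 by $w_i$ and summing gives $E\big[\sum_{i\in S}\phi_M(w_i)\big]\le1$.

Since $M\le n$, the function $\phi_M$ is concave on $[0,1]$. The minimum of $\sum_{i\in S}\phi_M(z_i)$ over the polytope $\{z\in[0,1]^S:\sum_iz_i=M\}$ is therefore attained at a vertex, where at most one coordinate is fractional. It follows that $\sum_{i\in S}\phi_M(w_i)\ge\Phi(M)$, where
$$\Phi(m+t)=\frac{m(m-1+t)}{n-1}+\frac{mt}{n-t}\qquad(m=1,\dots,n-1,\ \ 0\le t\le1).$$

The function $\Phi$ is continuous and strictly increasing on $[1,n]$, and each piece is convex. At an interior integer $m+1$, its left and right derivatives are
$$\frac{m(2n-1)}{(n-1)^2}\qquad\text{and}\qquad\frac{(m+1)(2n-1)}{n(n-1)}.$$
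The first is at most the second because $m\le n-1$. So $\Phi$ is convex, and Jensen's inequality gives
$$\Phi(E[M])\le1\le\Phi(r+1).$$

Thus $E[M]\le r+1$. If $E[M]\le r$, we are done. Otherwise write $E[M]=r+t$ with $0<t\le1$. Then
$$n-1\ge(n-1)\Phi(r+t)=r(r-1)+2rt-\frac{rt(1-t)}{n-t}.$$
Dividing by $2r$ and rearranging,
$$r+t\le K(n)+\frac{t(1-t)}{2(n-t)}\le K(n)+\frac1{8(n-1)}.\qquad\square$$

*Proof of Theorem 4.2.* Here $K(n)=r+\frac12$. Take $n-r/2$ unit jobs and $r$ jobs of weight $\frac12$, so that $W=n$ and $\mathbf{OPT}=1$. On one link, place uniformly chosen jobs of the following kinds:

- $r$ unit jobs, with probability $\frac1{8n}$;
- $r$ unit jobs and one half job, with probability $1-\frac1{2n}$;
- $r+1$ unit jobs, with probability $\frac3{8n}$.

At most $n-r/2\le n-1$ jobs remain. Give each its own link, and permute the links uniformly. On any fixed link, job $i$ would meet other jobs of expected weight $(n-w_i)/n$.

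A half job meets expected weight $\frac1r(1-\frac1{2n})\,r=(n-\frac12)/n$. The expected weight met by the unit jobs, summed over all of them, is
$$r(r-1)+\frac r2\Big(1-\frac1{2n}\Big)+2r\cdot\frac3{8n}=\Big(n-\frac r2\Big)\frac{n-1}n.$$
By symmetry, each meets $(n-1)/n$. So no player has regret, and
$$E[M]=r+\frac12\Big(1-\frac1{2n}\Big)+\frac3{8n}=K(n)+\frac1{8n}.\qquad\square$$

*Proof of Theorem 4.6.* Scale the speeds and weights so that $\sum_js_j=n$ and $\mathbf{OPT}=1$. Let $\sigma_i$ be the link of job $i$ in an optimal assignment. Then $\sum_{i:\sigma_i=j}w_i\le s_j$ for each $j$, and $\sum_js_j\ell_j=W\le n$ in every profile.

Let $d_i=E[\ell_{a_i}\mid a_i]$, a random variable determined by $a_i$, and let $e_i=\max\{d_i-1,0\}$. For a nonempty link $j$, let $D_j=1+\max_{i:a_i=j}e_i$. For an empty link, let $D_j=1$. We use two lemmas.

**Lemma A.1.** $E\big[\sum_jD_j^2\big]\le4n$ *and* $E\big[\sum_jD_j^3\big]\le9n$.

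*Proof.* Since player $i$ has no internal regret, $d_i\le E[\ell_h\mid a_i]+w_i/s_h$ for every link $h$. Averaging with weights $s_h/n$ gives $e_i\le w_i$. Taking $h=\sigma_i$ gives $e_i\le E[\ell_{\sigma_i}\mid a_i]$. Therefore $\sum_iE[e_i]\le n$, and
$$\sum_iE[e_i^2]\le\sum_iw_iE[e_i]\le\sum_iw_iE[\ell_{\sigma_i}]\le\sum_js_jE[\ell_j]\le n.$$
By the conditional form of Jensen's inequality,
$$\sum_iE[e_i^3]\le\sum_iw_iE[\ell_{\sigma_i}^2]\le\sum_js_jE[\ell_j^2]=\sum_iw_iE[d_i]\le\sum_iw_i\big(1+E[e_i]\big)\le2n.$$
Each job is on one link, so
$$\sum_jD_j^2\le n+\sum_i(2e_i+e_i^2),\qquad\sum_jD_j^3\le n+\sum_i(3e_i+3e_i^2+e_i^3).$$
Taking expectations proves the lemma. □

Put $\tau=\sqrt n$, and for $d\ge0$ define
$$\lambda(d)=\frac{\tau+2d}{2\tau^2},\qquad\psi(d)=\frac{d^2}{8\tau}+\frac{d^3}{2\tau^2}.$$

**Lemma A.2.** *For all $\ell,d\ge0$,*
$$\lambda(d)\,\ell(d-\ell)\le\psi(d)\qquad\text{and}\qquad\ell+\lambda(d)\,\ell(d-\ell)\le\frac\tau2+\psi(d).$$

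*Proof.* The maximum over $\ell$ of the first left side is $\lambda(d)d^2/4=\psi(d)-d^3/(4\tau^2)$. With $u=d/\tau$, the maximum of the second is
$$\frac1{4\lambda(d)}+\frac d2+\frac{\lambda(d)d^2}4=\frac\tau2+\psi(d)+\frac d2\Big(\frac{2u-1}{2u+1}-\frac{u^2}2\Big).$$
The last term is clearly nonpositive for $u\le\frac12$. For $u\ge\frac12$ it is nonpositive because $2u+1\ge2$ and $2u-1\le u^2$. □

To finish, define for each link
$$C_j=\sum_{i:a_i=j}\frac{w_i}{s_j}\,\lambda(d_i)\,(d_i-\ell_j).$$
The factor $w_i\lambda(d_i)/s_{a_i}$ is determined by $a_i$, and $E[d_i-\ell_{a_i}\mid a_i]=0$. Hence $E\big[\sum_jC_j\big]=0$.

On a nonempty link, $C_j$ is a convex combination of the numbers $\lambda(d_i)\ell_j(d_i-\ell_j)$, with coefficients $w_i/(s_j\ell_j)$. Each job on that link has $d_i\le D_j$, and $\psi$ is increasing. Lemma A.2 therefore gives
$$C_j\le\psi(D_j),\qquad\ell_j+C_j\le\frac\tau2+\psi(D_j).$$
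Both inequalities also hold on an empty link. Use the second on one link of maximum latency and the first on all the others. This gives
$$M+\sum_jC_j\le\frac\tau2+\sum_j\psi(D_j)$$
in every profile in the support of $D$. Taking expectations and applying Lemma A.1,
$$E[M]\le\frac\tau2+\frac{4n}{8\tau}+\frac{9n}{2\tau^2}=\sqrt n+\frac92.\qquad\square$$
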